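# Trading Capacity for Preemption in Vehicle Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $k$-delivery TSP, one vehicle of capacity $k$ moves $n$ identical pegs to $n$ slots in a metric space, along a closed tour that may start anywhere. A preemptive tour may store pegs on the way, and can be shorter than every non-preemptive tour. We ask how much extra capacity compensates for giving up storage. For $0<\epsilon\le1$, we convert any preemptive tour of capacity $k$, in polynomial time, into a non-preemptive tour of capacity $O(k\epsilon^{-1}\sqrt{\log(2/\epsilon)})$ that is at most $1+\epsilon$ times as long. Earlier bounds give no ratio below $3/2$ for any constant-factor increase in capacity.

As a consequence, with capacity $O(k\epsilon^{-2}\sqrt{\log(2/\epsilon)})$ we can find a non-preemptive tour within a factor $3/2+\epsilon$ of the best preemptive tour of capacity $k$. Both results hold even if the smaller vehicle may also borrow pegs and return them later. Against such a vehicle, with $k\ge2$, a ratio of $1+\epsilon$ requires capacity $\Omega(k/\sqrt\epsilon)$ as $\epsilon\to0$.

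**Keywords:** Vehicle routing, Preemption, Resource augmentation, Approximation algorithms, Euler tours.

**AMS Classification:** 90B06, 90C27, 68W25, 05C45.

## 1. Introduction

A truck that redistributes a single commodity, such as bicycles among rental stations, can save distance by setting part of its load down and collecting it later. Such stops need space and labor, and operators may prefer to forbid them [5]. The obvious substitute is a larger truck. It is not clear how large it must be, since a small truck can have arbitrarily many truckloads on the ground at once. We show that, up to an arbitrarily small loss in distance, a constant factor is enough.

**$k$-Delivery Traveling Salesman Problem:** The input lists $n$ identical pegs and $n$ slots, each at a point of a finite metric space. Several of them may share a point. A vehicle that holds at most $k$ pegs must fill every slot, using a closed tour of minimum length. The tour is *preemptive* if pegs may be left at any point and picked up again. It is *non-preemptive* if each peg stays on board until it reaches a slot. The optimal lengths are denoted by $C'_k$ and $C_k$ respectively.

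Chalasani and Motwani [6] gave a 9.5-approximation algorithm, and Anily and Bramel [1] obtained a ratio of $7-3/k$. Charikar, Khuller and Raghavachari [7] reduced the ratio to 5 ($31/6$ for odd $k$). They also compared the two kinds of tours, proving that $C_1=C'_1$, that $C_k\le4C'_k$, and that $C_2/C'_2$ can be $5/4$. Recently, He and Zhang [10] obtained a ratio of 3.25 and proved that $C_k\le2C'_k$.

These bounds on the value of preemption compare two vehicles of equal size. We consider a different question, which does not appear to have been studied: *how large must $K/k$ be for $C_K$ to come within a factor $1+\epsilon$ of $C'_k$ on every instance?*

**Our Results:** Let $T$ be the length of a given traveling salesman tour of all the pegs and slots. Let $A$ be the weight of a minimum-weight perfect matching of pegs to slots, and let $0<\epsilon\le1$.

- For all $K\ge2k$,
$$C_K\le\Bigl(1+O\Bigl(\tfrac kK\sqrt{\log\tfrac Kk}\Bigr)\Bigr)C'_k .$$
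The proof is a deterministic polynomial-time conversion of one tour into the other.
- For every $K\ge1$ we find, in polynomial time, a non-preemptive tour of capacity $K$ and length at most
$$(1+\epsilon)T+O\bigl(\epsilon^{-1}\sqrt{\log(2/\epsilon)}\bigr)\,A/K .$$
- An $\alpha$-approximation algorithm for metric TSP yields a non-preemptive tour of length at most $(\alpha+\epsilon)C'_k$ and capacity $O(k\epsilon^{-2}\sqrt{\log(2/\epsilon)})$. This gives a ratio of $3/2+\epsilon$ in general metrics and $1+\epsilon$ in the Euclidean plane.
- The comparisons with $C'_k$ also hold against the borrowing tours defined below. For all $2\le k\le K$, there is an instance on which $C_K$ exceeds the best borrowing tour of capacity $k$ by a factor of at least $1+k^2/(33K^2)$.

**Significance of the results:** The algorithms of [7] and [10] cut a traveling salesman tour where the vehicle becomes full or empty, and match the surpluses to the deficits. With capacity $K$, these methods give lengths of about $2T+4A/K$ and $\frac32T+2A/K$ respectively. A larger vehicle shrinks the second term but not the coefficient of $T$, because there are fewer cuts but they lie farther apart. As $K/k\to\infty$, the better bound gives $3/2$ for $C_K/C'_k$, and $9/4$ for the approximation ratio with Christofides' algorithm. We bring these limits down to $1$ and $3/2$. Our second result is the counterpart, for pegs in arbitrary positions, of the tour partitioning bound of Haimovich and Rinnooy Kan [9] for a single depot.

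The new ingredient is a procedure that we call *random folding*. It removes repeated traversals from a non-preemptive tour while the load grows only like a random walk.

**Note:** As in [7, 10], distances are symmetric and the vehicle may choose its starting point. Our proofs use both assumptions.

**Borrowing Tours:** A *borrowing tour* of capacity $k$ is a closed walk that visits every peg and slot, together with an integer $g_e\in[0,k]$ for each of its moves $e$. At every point, the sum of $g_e$ over departing moves minus the sum over arriving moves must equal the number of pegs there minus the number of slots. Thus the vehicle may store pegs, and may also take pegs that are not yet there, provided that the accounts balance at the end. Let $C''_k$ be the minimum length of such a tour, and let $T_{OPT}$ be the length of an optimal traveling salesman tour. Every preemptive tour is a borrowing tour, so
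$$T_{OPT}\le C''_k\le C'_k\le C_k .$$

For $k\ge2$, our results show that the worst-case value of $C_K/C''_k-1$ decays polynomially in $K/k$, with an exponent between 1 and 2. We do not determine the exponent. Against preemptive tours our lower bound is weaker: a fixed factor $K/k<2$ cannot give a ratio arbitrarily close to 1. We do not know whether $C_{ck}\le C'_k$ holds for some absolute constant $c$.

**Related Work:** Preemptive tours are studied in bicycle rebalancing by Benchimol *et al* [4]. A flow relaxation of the kind that we call a borrowing tour is used by Chemla, Meunier and Wolfler Calvo [8].

Our first and last steps use the modulo-$k$ construction of He and Zhang [10]. We reprove it in the form that we need (Lemmas 2.4 and 2.5), using an alternating Euler tour as in [7], and we claim no novelty for that part. Alternating Euler tours, and the reversal of a stretch of an Euler tour, go back to Kotzig [11]. Running a random walk and fixing constraints as they become tight is familiar from discrepancy minimization [3, 12]. Here the walk has a single degree of freedom, and it is the tour that changes when a constraint is met.

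**Outline of the paper:** Section 2 gives the conversion algorithm and its analysis. Section 3 applies it to a traveling salesman tour to obtain the approximation results. Section 4 contains the lower bounds.

**Notation:** The length of an edge $e$ is $c_e$. Each edge of a multigraph has a fixed reference direction. A *flow* assigns a real number to each edge, a negative number meaning flow against that direction. A *circulation* is a flow with net outflow zero at every vertex. We write $S_j$ for a sum of $j$ independent uniform signs $\pm1$, and
$$b(\epsilon)=\frac{10}{\epsilon}\sqrt{\ln\frac{16}{\epsilon}} .$$

We use the integrality of minimum-cost flows [14] in the following form, which we call *flow rounding*. Suppose that a flow $x$ has integral net outflows and that $w$ is a linear function. Then one can find in polynomial time an integral flow $z$ with the same net outflows, such that $\lfloor x_e\rfloor\le z_e\le\lceil x_e\rceil$ for all $e$ and $w(z)\le w(x)$. We may take $w(z)=\sum_ec_e|z_e|$, since this function is linear within those bounds.

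## 2. An algorithm for removing preemption

This section establishes two theorems. Both apply in particular to preemptive tours.

**Theorem 2.1:** *Let $0<\epsilon\le1$, and let $k,K$ be positive integers with $K\ge b(\epsilon)k$. Given a borrowing tour of capacity $k$ and length $\ell$, a deterministic polynomial-time algorithm finds a non-preemptive tour of capacity $K$ and length at most $(1+\epsilon)\ell$.*

**Theorem 2.2:** *For every instance and all $K\ge2k$, we have $C_K\le\bigl(1+O\bigl(\frac kK\sqrt{\log\frac Kk}\bigr)\bigr)C''_k$, where the implied constant is absolute.*

### 2.1. Overview of the algorithm

We first simulate the given tour by a non-preemptive tour of capacity $k$ that travels each of its edges once or three times. The task is then to remove the extra traversals.

Among three traversals of an edge, two must have the same direction. These two can be deleted if the part of the tour between them is reversed. Usually this shifts the loads on the reversed part, and after many reversals they could be very large. Suppose, however, that loads are measured from some zero level and that the two traversals carry opposite loads. Then the reversal merely changes the signs of some loads. We call this operation a *fold*.

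To make folds available, we move the zero level by a random walk, and fold whenever we can. A fold may reverse a large part of the tour. Nevertheless, each remaining traversal sees a simple random walk, up to sign. Each edge that is still traversed three times sees a fair game that starts within $O(k)$ of its end. After $t$ rounds the loads have size about $\sqrt t$, and an edge keeps its extra traversals with probability $O(k/\sqrt t)$. We stop when $\sqrt t$ is a little smaller than $K$, and repair the few places where the load is too large.

### 2.2. The algorithm

Let $G$ be the multigraph on the points visited by the given tour, with one edge for each move, directed as that move. Repeated moves give parallel edges, and moves from a point to itself are discarded. The total length of $G$ is $\ell$.

A *route* in $G$ is a cyclic sequence of steps. Each step either traverses an edge, in either direction, or serves one peg or slot at the current vertex. The traversals must form a closed walk, and each peg and slot must be served exactly once. An edge is *single* if it is traversed once, and *triple* if it is traversed three times.

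A *load function* $L$ assigns a real number to each moment between two steps. It rises by 1 at a peg, falls by 1 at a slot, and is unchanged by a traversal. Every route has a load function, unique up to an additive constant. We write $L_\tau$ and $c_\tau$ for the load and the length of a traversal $\tau$. We use two elementary facts.

- If the values of $L$ lie in an interval of length $K$, then the route is a non-preemptive tour of capacity $K$. The vehicle starts empty at a moment where $L$ is smallest.
- If a stretch of a route is run backwards, and each value $L$ on it is replaced by $a-L$ for a constant $a$, then the load still rises at pegs and falls at slots.

Suppose that two traversals $\tau,\tau'$ of one edge both go from $u$ to $v$, and that $L_\tau+L_{\tau'}=0$. Write the route as $\tau\,Y\,\tau'X$. To *fold* the edge is to make the replacement
$$\tau\,Y\,\tau'X\ \longrightarrow\ \overline Y X,$$
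where $\overline Y$ is $Y$ run backwards with its loads negated. The loads on $X$ are unchanged. A route with a load function is *reduced* if no edge can be folded.

If $K\ge n$, the given walk already yields the required tour, since any two loads on a route differ by at most $n$. Otherwise we proceed as follows, with $t=\lceil36k^2/\epsilon^2\rceil$.

1. Use Lemma 2.5 to find a route in which every edge is single or triple, with an integral load function taking values in $[0,k]$. Subtract $k/2$ from the load function.
2. Fold edges until the route is reduced.
3. Perform $t$ rounds, each consisting of the following steps.

   (a) Choose a sign $\sigma=\pm1$, and add $\sigma/2$ to the load function.

   (b) Fold edges until the route is reduced.
4. Apply Lemma 2.4 with capacity $K$, the integral load function $\lfloor L+K/2\rfloor$, and $z=y$. Return the resulting tour.

The signs may be thought of as random. Section 2.3.4 gives a deterministic rule for choosing them.

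### 2.3. Analysis

The *signed load* of a traversal $\tau$ is $L_\tau$ if $\tau$ follows the reference direction of its edge, and $-L_\tau$ otherwise.

**Lemma 2.3:** *A fold produces a route with a load function. It deletes two traversals of the folded edge, and preserves the signed load of every other traversal.*

**Proof:** Let $a=L_\tau$. The stretch $Y$ goes from $v$ with load $a$ to $u$ with load $-a$. Therefore $\overline Y$ goes from $u$ with load $a$ to $v$ with load $-a$. The stretch $X$ goes from $v$ with load $-a$ to $u$ with load $a$. So $\overline Y$ and $X$ fit together at both ends, and they contain all the services. A traversal in $X$ is unchanged, and a traversal in $Y$ changes both its direction and the sign of its load. □

Thus a fold turns a triple edge into a single edge. Also, throughout Steps 2 and 3, all loads are multiples of $1/2$ and any two differ by an integer. Hence the sum of any two signed loads is an integer.

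#### 2.3.1. Building the first route

The next lemma is the construction of He and Zhang [10], stated so as to keep track of the number of traversals of each edge.

**Lemma 2.4:** *Let $K\ge1$ be an integer, and let a route with an integral load function $L$ traverse each edge $e$ exactly $m_e$ times. Let $y$ be the flow obtained by sending $\lfloor L_\tau/K\rfloor$ units along each traversal $\tau$. Let $z$ be an integral flow with the same net outflows as $y$. Then we can construct a route that has an integral load function with values in $[0,K]$, and that traverses each edge $e$ exactly $m_e+2j_e$ times, for some integer $0\le j_e\le|z_e|$.*

**Proof:** Call a service an *overflow* if it increases $\lfloor L/K\rfloor$, and an *underflow* if it decreases it. If there are none, use the given route with the load function $L\bmod K$.

The net outflow of $y$ at a vertex is the number of overflows there minus the number of underflows. Decompose $z$ into paths and cycles, and discard the cycles. This pairs the overflows with the underflows and joins each pair by a path, possibly with no edges. Each edge $e$ lies on $j_e\le|z_e|$ of these paths.

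Cut the route just after each overflow and just before each underflow. If two cuts fall at the same moment, keep an empty piece between them. Give each piece the loads $L\bmod K$, except that a piece ending with an overflow ends with load $K$, and a piece starting with an underflow starts with load $K$. These loads change correctly at every step and lie in $[0,K]$. A piece may also be run backwards, with each load $r$ replaced by $K-r$.

Label the two ends at an overflow cut $+$, and the two ends at an underflow cut $-$. In whichever direction a piece is run, the vehicle is full when it leaves through a $+$ end, and empty when it enters through one. The opposite holds at a $-$ end. So the vehicle can pass from any end to any end with the other label.

Form an auxiliary multigraph with a node for each overflow/underflow pair and an edge for each piece. It is connected, because the pieces come from one route. Each node has two $+$ ends and two $-$ ends. Match the $+$ ends to the $-$ ends at each node; this splits the pieces into closed trails. If there are several trails, then by connectivity the two matched pairs at some node belong to different trails. Using the other matching at that node merges them. We repeat this until one trail remains.

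Follow this trail, moving between matched ends along the path that belongs to their node. Each piece is used once and each path twice, as required. □

The following lemma recovers the bound $C_k\le2C'_k$ of [10]. For our purposes, the important point is that every edge is traversed an odd number of times.

**Lemma 2.5:** *We can find in polynomial time a route in $G$ that has an integral load function with values in $[0,k]$, such that every edge is single or triple and the triple edges have total length at most $\ell/2$.*

**Proof:** Follow the borrowing tour, and serve each peg and slot at some visit to its location. This is a route that traverses every edge once. Let $L$ be an integral load function for it. For a shift $a\in\{0,\ldots,k-1\}$, write $L_e+a=ky_e+r_e$, with $y_e$ an integer and $0\le r_e<k$.

The flows $L+a$ and $g$ have the same net outflows, and a constant flow along the tour is a circulation. Hence $y$ has the same net outflows as the flow
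$$x_e=\frac{g_e-r_e-1/2}{k}.$$
Since $|x_e|<1$, flow rounding gives an integral flow $z$ with these net outflows, such that $|z_e|\le1$ and $\sum c_e|z_e|\le\sum c_e|x_e|$.

As $a$ varies, $r_e$ takes each value in $\{0,\ldots,k-1\}$ once. The average of $|x_e|$ is therefore
$$\frac1{k^2}\sum_{r=0}^{k-1}\Bigl|g_e-r-\frac12\Bigr|=\frac{g_e^2+(k-g_e)^2}{2k^2}\le\frac12 .$$
Choose a shift with $\sum c_e|x_e|\le\ell/2$, and apply Lemma 2.4 to $L+a$ and $z$ with capacity $k$. □

#### 2.3.2. Bounding the triple edges

For a triple edge $e$ whose traversals have signed loads $\xi_1,\xi_2,\xi_3$, define the integer
$$\Phi_e=|\xi_1+\xi_2|+|\xi_1+\xi_3|+|\xi_2+\xi_3| .$$
For a single edge, let $\Phi_e=0$. After Step 1 we have $\Phi_e\le3k$. By Lemma 2.3, folding another edge does not change $\Phi_e$, although it may change the directions in which $e$ is traversed.

**Lemma 2.6:** *Let $e$ be a triple edge of a reduced route arising in the algorithm. There is $\delta\in\{\pm1,\pm3\}$, with $|\delta|\le\Phi_e$, such that for both signs $\sigma$, adding $\sigma/2$ to the load function changes $\Phi_e$ to $\Phi_e+\sigma\delta$. In particular, $\Phi_e\ge1$.*

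**Proof:** Consider a pair of traversals of $e$. If their directions are opposite, the sum of their signed loads does not change. If their directions agree, the sum is a nonzero integer, because the route is reduced. It changes by $\sigma$ or by $-\sigma$, according to the common direction. A nonzero integer cannot pass beyond zero in one step. So its absolute value changes by $\eta\sigma$, where $\eta=\pm1$ does not depend on $\sigma$.

The number of pairs whose directions agree is 1 or 3. Let $\delta$ be the sum of their values of $\eta$. Then $\delta$ is odd, and $|\delta|\le\Phi_e$ because each of these pairs contributes at least 1 to $\Phi_e$. □

For integers $x$ and $j\ge0$, let $p_j(x)=\mathbf E\,[\operatorname{sgn}(x+S_j)]$, where $\operatorname{sgn}0=0$. We use $p_j(\Phi_e)$ to bound the probability that $e$ is still triple after $j$ more rounds. For $j\ge1$,
$$p_j(x)=\tfrac12\bigl(p_{j-1}(x-1)+p_{j-1}(x+1)\bigr).\tag{1}$$

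**Lemma 2.7:** *On the nonnegative integers, $p_j$ is nonnegative and concave, and $p_j(0)=0$. For $j\ge1$ and $x\ge0$, we have $p_j(x)\le x/\sqrt j$.*

**Proof:** Let $D_j(x)=p_j(x+1)-2p_j(x)+p_j(x-1)$. Both $p_j$ and $D_j$ satisfy recurrence (1), and both vanish at 0 because $p_j$ is odd. For $x\ge1$ we have $p_0(x)\ge0$ and $D_0(x)\le0$. By induction the same inequalities hold for all $j$.

Concavity gives $p_j(x)\le xp_j(1)$. By the symmetry of $S_j$,
$$p_j(1)=\Pr[S_j\ge0]-\Pr[S_j\le-2]=\Pr[S_j\in\{0,1\}]=2^{-j}\binom j{\lfloor j/2\rfloor}\le\frac1{\sqrt j}.\qquad\square$$

#### 2.3.3. Bounding the loads

Let $\chi(x)=\lfloor|x|/K+1/2\rfloor$. In Step 4, the flow sent along a traversal $\tau$ is $\lfloor L_\tau/K+1/2\rfloor$, whose absolute value is at most $\chi(L_\tau)$. So Step 4 adds at most $2\sum_\tau c_\tau\chi(L_\tau)$ to the length.

For $j\ge0$, let $q_j(x)=\mathbf E\,[\chi(x+S_j/2)]$. This function is even and nonnegative, and for $j\ge1$,
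$$q_j(x)=\tfrac12\bigl(q_{j-1}(x-\tfrac12)+q_{j-1}(x+\tfrac12)\bigr).\tag{2}$$

**Lemma 2.8:** *If $K>k$, $1\le t\le(K-k)^2$ and $|x|\le k/2$, then $q_t(x)\le2\exp\bigl(-(K-k)^2/(2t)\bigr)$.*

**Proof:** Let $\lambda=2(K-k)/t$, so that $\lambda\ge1/K$. We claim that $\chi(u)\le\exp(\lambda(|u|-K/2))$ for all $u$. If $|u|<K/2$, then $\chi(u)=0$. Otherwise $\chi(u)\le1+(|u|-K/2)/K$, and the claim follows.

Also $\mathbf E\exp(\lambda|S_t|/2)\le2\cosh^t(\lambda/2)\le2\exp(\lambda^2t/8)$. Hence
$$q_t(x)\le2\exp\Bigl(-\frac{\lambda(K-k)}2+\frac{\lambda^2t}8\Bigr)=2\exp\Bigl(-\frac{(K-k)^2}{2t}\Bigr).\qquad\square$$

#### 2.3.4. Proof of Theorems 2.1 and 2.2

We choose the signs by the method of conditional expectations. When $j$ rounds remain, define the potential of the current route and load function to be
$$U_j=\sum_e c_e\,p_j(\Phi_e)+\sum_\tau c_\tau\,q_j(L_\tau),$$
where $e$ ranges over the edges of $G$ and $\tau$ over the current traversals.

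A fold does not increase $U_j$. It sets one value $\Phi_e$ to zero and preserves the others. It also deletes two traversals, and preserves $|L_\tau|$ for the rest.

Consider a reduced route with $j\ge1$ rounds remaining, and average over the two choices of $\sigma$ in Step 3(a). For a triple edge, Lemmas 2.6 and 2.7 show that the average of the new value of $p_{j-1}(\Phi_e)$ is
$$\frac{p_{j-1}(\Phi_e-\delta)+p_{j-1}(\Phi_e+\delta)}2\le\frac{p_{j-1}(\Phi_e-1)+p_{j-1}(\Phi_e+1)}2=p_j(\Phi_e).$$
Single edges contribute zero to the first sum. By (2), the average of the new value of $q_{j-1}(L_\tau)$ is $q_j(L_\tau)$. Hence for at least one sign, $U_{j-1}$ after the round is at most $U_j$ before it. The algorithm uses such a sign. It follows that $U_0$ at the end of Step 3 is at most $U_t$ at the end of Step 1.

At the end of Step 3, each triple edge has $p_0(\Phi_e)=1$ by Lemma 2.6. The route therefore has length $\ell+2\sum_ec_ep_0(\Phi_e)$. Since $q_0=\chi$, the tour returned in Step 4 has length at most $\ell+2U_0$, and it has capacity $K$ by Lemma 2.4.

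It remains to bound the initial potential. We have $t\le37k^2/\epsilon^2$ and $K-k\ge9k\epsilon^{-1}\sqrt{\ln(16/\epsilon)}$. Hence
$$\frac{(K-k)^2}{2t}\ge\ln\frac{16}\epsilon ,$$
and Lemma 2.8 applies. After Step 1, the triple edges have total length at most $\ell/2$ and satisfy $\Phi_e\le3k$. The traversals have total length at most $2\ell$ and satisfy $|L_\tau|\le k/2$. So
$$U_t\le\frac\ell2\cdot\frac{3k}{\sqrt t}+2\ell\cdot\frac{2\epsilon}{16}\le\frac{\epsilon\ell}4+\frac{\epsilon\ell}4 ,$$
and the final length is at most $(1+\epsilon)\ell$.

Since $K<n$, there are $t\le n^2$ rounds. Each edge is folded at most once. The values of $p_j$ and $q_j$ are binomial sums with denominator $2^j$, and can be computed exactly. Every load has absolute value at most $(k+t)/2$, so Step 4 also takes polynomial time. This proves Theorem 2.1.

For Theorem 2.2, let $\rho=K/k$. If $\rho\ge20$, put $\epsilon=10\sqrt{\ln\rho}/\rho$. Then $\epsilon\le1$ and $16/\epsilon\le\rho$, so $b(\epsilon)\le\rho$, and Theorem 2.1 applies to an optimal borrowing tour. If $2\le\rho<20$, the bound $C_K\le2C''_k$ from Lemma 2.5 suffices. □

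## 3. An approximation algorithm with extra capacity

Theorem 2.1 needs a short borrowing tour as input. We obtain one by adding a small part of the matching to a traveling salesman tour.

**Theorem 3.1:** *Let $K\ge1$ be an integer and let $0<\epsilon\le1$. Given a traveling salesman tour of length $T$, we can find in polynomial time a non-preemptive tour of capacity $K$ and length at most $(1+\epsilon)T+16\,b(\epsilon)A/K$.*

**Theorem 3.2:** *Let $0<\epsilon\le1$ and $K\ge640\,k\,\epsilon^{-2}\sqrt{\ln(64/\epsilon)}$. Given a traveling salesman tour of length at most $\alpha T_{OPT}$, we can find in polynomial time a non-preemptive tour of capacity $K$ and length at most $(\alpha+\epsilon)C''_k\le(\alpha+\epsilon)C'_k$.*

### 3.1. Constructing a borrowing tour

**Lemma 3.3:** *For every integer $Q\ge1$, we can find in polynomial time a borrowing tour of capacity $2Q$ and length at most $T+2A/Q$.*

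**Proof:** Regard the $2n$ pegs and slots as distinct vertices. Take the edges of the traveling salesman tour, directed along it, and the edges of the matching, directed from peg to slot. Let $L$ be the flow given by an integral load function on the tour edges, and by zero on the matching edges.

Put $x_e=-L_e/Q$ on the tour edges and $x_e=1/Q$ on the matching edges. Then $x$ is a circulation. Flow rounding gives an integral circulation $z$ in which each matching edge has value 0 or 1, and those with value 1 have total length at most $A/Q$.

The flow $f=L+Qz$ has net outflow $1$ at each peg and $-1$ at each slot. On a tour edge, $|f_e|=Q|z_e-x_e|\le Q$. On a matching edge, $f_e$ is 0 or $Q$.

Delete the matching edges with $z_e=0$, and give each remaining one a parallel copy with flow zero. The resulting multigraph is connected and has even degrees. Follow an Euler tour of it, and let $g_e$ be $Q$ plus the flow on $e$ in the direction of travel. Then $0\le g_e\le2Q$, and adding $Q$ along a closed walk changes no net outflow. □

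The next inequality was proved for preemptive tours in [7]. It extends to borrowing tours.

**Lemma 3.4:** $A\le\frac k2C''_k$.

**Proof:** Subtract $k/2$ from every $g_e$ on an optimal borrowing tour. This preserves the net outflows, and gives a flow $x$ with $\sum c_e|x_e|\le\frac k2C''_k$. Round $x$ without increasing this sum, and decompose the result into paths and cycles. The paths, together with paths of no edges, match the pegs to the slots. □

### 3.2. Proof of Theorems 3.1 and 3.2

Suppose first that $K\ge2b(\epsilon)$. Let $Q=\lfloor K/(2b(\epsilon))\rfloor$, so that $Q\ge K/(4b(\epsilon))$. Apply Theorem 2.1 to the tour of Lemma 3.3. The result has capacity $K$ and length at most
$$(1+\epsilon)\Bigl(T+\frac{2A}Q\Bigr)\le(1+\epsilon)T+\frac{16\,b(\epsilon)A}K .$$

If $K<2b(\epsilon)$, follow the traveling salesman tour, and make a round trip from each peg to its matched slot. This needs capacity 1 and has length $T+2A\le T+4b(\epsilon)A/K$. Theorem 3.1 follows.

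In Theorem 3.2 we may assume that $\alpha\le2$, since doubling a minimum spanning tree achieves this. The hypothesis says that $K\ge16k\,b(\epsilon/4)/\epsilon$. Apply Theorem 3.1 with $\epsilon/4$ in place of $\epsilon$. By Lemma 3.4 and $T_{OPT}\le C''_k$, the length is at most
$$\Bigl(\Bigl(1+\frac\epsilon4\Bigr)\alpha+\frac{8k\,b(\epsilon/4)}K\Bigr)C''_k\le(\alpha+\epsilon)C''_k .\qquad\square$$

Christofides' algorithm (see [14]) gives $\alpha=3/2$. In the Euclidean plane, the schemes of Arora [2] and Mitchell [13] give any fixed $\alpha>1$.

Conversely, if one peg and one slot are placed at each city of a TSP instance, then $C'_k=T_{OPT}$ for all $k$. So no amount of extra capacity gives a better ratio than is attainable for metric TSP itself.

Theorem 3.1 also has a consequence that involves only one vehicle. Along any sequence of instances and capacities with $A/K=o(T_{OPT})$, we have $C_K=(1+o(1))T_{OPT}$.

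## 4. Lower bounds

### 4.1. Borrowing tours

The next theorem shows that $\epsilon$ cannot be zero in Theorem 2.1, and that $b(\epsilon)$ cannot be replaced by a function that is $o(1/\sqrt\epsilon)$. The instance forces a random walk on any tour that does not repeat edges.

**Theorem 4.1:** *For all integers $2\le k\le K$, there is an instance with $C''_k>0$ and*
$$C_K\ge\Bigl(1+\frac{k^2}{33K^2}\Bigr)C''_k .$$

**Proof:** Let $w=\lfloor k/2\rfloor$ and $h=\lceil K^2/(2w^2)\rceil$. Create a vertex $v_x$ for each binary string $x$ of length $|x|\le h$. For $|x|<h$, add three new vertices $a_x,s_x,a'_x$ and a hexagon
$$Z_x=(v_x,\ a_x,\ v_{x0},\ s_x,\ v_{x1},\ a'_x),$$
whose six edges have length $2^{-|x|}$. Put $w$ pegs at each of $a_x$ and $a'_x$, and $2w$ slots at $s_x$. Use the shortest-path metric of this graph.

The graph has total length $6h$, and has an Euler tour that follows each hexagon in the order listed. Give the edges of each hexagon the values $w,2w,2w,0,0,w$, starting from $v_x$. This is a borrowing tour, so $C''_k\le6h$.

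Now take a non-preemptive tour of capacity $K$, and expand it into a closed walk in the graph. Call a hexagon *clean* if each of its edges is traversed exactly once. Any two edges of a hexagon form a cut, so the numbers of traversals of its six edges have equal parity.

We claim that a hexagon that is not clean has at least 8 traversals. This is clear if the parity is odd. If it is even, the edges used in the hexagon must connect $a_x$, $s_x$ and $a'_x$. This takes at least four edges, each used at least twice. Hence the tour has length at least $6h+2D$, where
$$D=\sum_{x:\ Z_x\text{ not clean}}2^{-|x|}.$$

We show that $D\ge1/2$. We may assume that the hexagon of the empty string $\emptyset$ is clean, since otherwise $D\ge1$. Let $L(\emptyset)$ be the load at the only visit to $v_\emptyset$.

Consider a nonempty string $x$ whose proper prefixes all have clean hexagons. The walk enters and leaves the part of the graph hanging from $v_x$, including $v_x$, exactly once. That part has as many pegs as slots, so the load is the same on both occasions. Call it $L(x)$.

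If $Z_x$ is also clean, the walk goes once around it, starting with load $L(x)$. In either direction, it collects $w$ pegs before reaching the first child and fills $2w$ slots before reaching the second. Thus
$$\{L(x0),L(x1)\}=\{L(x)-w,\ L(x)+w\},$$
and the same holds for $x=\emptyset$.

Generate a random string one bit at a time. Stop on reaching a string whose hexagon is not clean, or a string of length $h$. Let $x$ be the final string. Along the way, $L$ performs a fair random walk with steps $\pm w$, so $L(x)$ has variance $w^2\,\mathbf E|x|$. Since $0\le L(x)\le K$, this variance is at most $K^2/4$. Hence $\mathbf E|x|\le h/2$, and Markov's inequality gives $\Pr[|x|<h]\ge1/2$. By the union bound this probability is at most $D$, so $D\ge1/2$.

Therefore $C_K\ge6h+1$. Finally, $w\ge k/3$ gives $6h\le27K^2/k^2+6\le33K^2/k^2$. □

### 4.2. Preemptive tours

The tour of length $6h$ above borrows pegs, so Theorem 4.1 gives no bound against $C'_k$. For preemptive tours we can show only that a capacity factor below 2 leaves a constant gap.

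**Theorem 4.2:** *Let $j\ge3$ be an integer and let $k$ be a positive multiple of $j$. There is an instance with $C'_k>0$ such that $C_K\ge\bigl(1+\frac1{2j-1}\bigr)C'_k$ for all $K<(2-2/j)k$.*

**Proof:** Write $k=jw$. Take a star with $2j-1$ edges of unit length. Put $jw$ pegs at each of $j-1$ leaves, and $(j-1)w$ slots at each of the other $j$ leaves. A preemptive tour can gather all the pegs at the center and then distribute them. So $C'_k\le2(2j-1)$.

Suppose that a non-preemptive tour, viewed as a walk in the star, has length less than $4j$. Then it visits each leaf exactly once. Between consecutive visits to the center, its load changes by $jw$ or by $-(j-1)w$. Both numbers are congruent to $jw$ modulo $(2j-1)w$.

Since $j$ and $2j-1$ are coprime, the loads at the $2j-1$ visits to the center are distinct. They differ by multiples of $w$, so the capacity is at least $(2j-2)w=(2-2/j)k$. For any smaller $K$, therefore, $C_K\ge4j$. □

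## References

[1] S. Anily and J. Bramel, "Approximation algorithms for the capacitated traveling salesman problem with pickups and deliveries," *Naval Research Logistics*, 46:654-670, (1999).

[2] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *J. ACM*, 45:753-782, (1998).

[3] N. Bansal, "Constructive algorithms for discrepancy minimization," *Proc. of 51st Annual Symp. on Foundations of Comp. Sci.*, (2010).

[4] M. Benchimol, P. Benchimol, B. Chappert, A. de la Taille, F. Laroche, F. Meunier and L. Robinet, "Balancing the stations of a self service 'bike hire' system," *RAIRO Operations Research*, 45:37-61, (2011).

[5] B. P. Bruck, F. Cruz, M. Iori and A. Subramanian, "The static bike sharing rebalancing problem with forbidden temporary operations," *Transportation Science*, 53:882-896, (2019).

[6] P. Chalasani and R. Motwani, "Approximating capacitated routing and delivery problems," *SIAM J. Comput.*, 28:2133-2149, (1999).

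[7] M. Charikar, S. Khuller and B. Raghavachari, "Algorithms for capacitated vehicle routing," Manuscript, (1997); *SIAM J. Comput.*, 31:665-682, (2001).

[8] D. Chemla, F. Meunier and R. Wolfler Calvo, "Bike sharing systems: solving the static rebalancing problem," *Discrete Optimization*, 10:120-146, (2013).

[9] M. Haimovich and A. H. G. Rinnooy Kan, "Bounds and heuristics for capacitated routing problems," *Math. Oper. Res.*, 10:527-542, (1985).

[10] J. He and G. Zhang, "A better approximation algorithm for $k$-delivery traveling salesman problem," arXiv:2611.40818, (2026).

[11] A. Kotzig, "Moves without forbidden transitions in a graph," *Matematický časopis*, 18:76-80, (1968).

[12] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 44:1573-1582, (2015).

[13] J. S. B. Mitchell, "Guillotine subdivisions approximate polygonal subdivisions: a simple polynomial-time approximation scheme for geometric TSP, $k$-MST, and related problems," *SIAM J. Comput.*, 28:1298-1309, (1999).

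[14] A. Schrijver, "Combinatorial Optimization: Polyhedra and Efficiency," Springer, Berlin, (2003).
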